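# FORWARD AND BACKWARD DISCRETE APPROXIMATIONS OF SECOND ORDER POLYHEDRAL DIFFERENTIAL INCLUSIONS: WHEN IS A SLATER CONDITION NEEDED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Cauchy problem for a second order polyhedral differential inclusion with constant coefficients and bounded, possibly empty, values. No constraint is relaxed in its discretization. For every horizon except possibly one, the forward difference problem is feasible for arbitrarily small steps if and only if the inclusion satisfies a relative Slater condition. In that case it converges, and for convex costs its multipliers yield necessary Euler-Lagrange conditions with measures. The backward difference problem needs no constraint qualification. It converges at every feasible horizon outside a countable set, and at every feasible horizon if, with step $h$, it is stopped a time $h^{1/3}$ early. No Runge-Kutta method of order two or more has this property if state constraints are imposed at its grid points. The proofs rest on an exact transfer of feasibility between discrete and continuous time.

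**Key words:** *polyhedral, discrete-approximation, Slater condition, state constraint, Euler-Lagrange*

**Mathematics Subject Classification:** *49M25, 34A60, 49K21, 65L20, 90C05*

---

## 1 Introduction

This paper concerns the Bolza problem

$$\text{minimize}\quad J(x)=\int_0^T g(x(t),t)\,dt+\varphi_0(x(T)) \tag{1.1}$$

$(P_C)$ subject to

$$P_0x+P_1x'-Qx''\le d\ \text{ a.e. on }[0,T],\qquad x(0)=\alpha_0,\quad x'(0)=\alpha_1. \tag{1.2}$$

Here $P_0,P_1,Q$ are constant $m\times n$ matrices, $d\in\mathbb R^m$, the real functions $g,\varphi_0$ are continuous, and $x'$ is absolutely continuous. The inequality says that $x''\in F(x,x')$, where $F(x,v)=\{u:P_0x+P_1v-Qu\le d\}$. Since $F$ may have empty values, state constraints are included.

Let $\Delta x_k=(x_{k+1}-x_k)/h$. Mahmudov [10] associates with $(P_C)$ the *forward* problem

$$\text{minimize}\quad h\sum_{k=0}^{N-1}g(x_k,kh)+\varphi_0(x_N) \tag{1.3}$$

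$(P^f_{DA})$ subject to

$$P_0x_k+P_1\Delta x_k-Q\Delta^2x_k\le d\quad(0\le k<N),\qquad x_0=\alpha_0,\quad \Delta x_0=\alpha_1 .$$

In his setting the costs are polyhedral, $T=1$ and $Nh=1-h$. He derives discrete optimality conditions without a Slater condition, lets $h\to0$ formally, and verifies that the resulting conditions are sufficient for $(P_C)$. We ask when this limit is legitimate.

It is not always legitimate. Consider

$$|x''|\le1,\qquad x\ge0,\qquad x(0)=\tfrac18,\quad x'(0)=-\tfrac12 . \tag{1.4}$$

The arc $(t-\frac12)^2/2$ is feasible for all time. Forward differences give $2x_k\le(kh-\frac12)^2-kh^2$, which is negative at the grid point nearest to $\frac12$ when $h$ is small.

We therefore also study the *backward* problem $(P^b_{DA})$. With $\nabla x_k=(x_k-x_{k-1})/h$, it minimizes (1.3) subject to

$$P_0x_k+P_1\nabla x_k-Q\nabla^2x_k\le d\quad(1\le k\le N),\qquad x_0=\alpha_0,\quad\nabla x_0=\alpha_1 .$$

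For the convergence results our only assumption on $F$ is that its values are bounded, in the form

$$Qu\ge0\ \Longrightarrow\ u=0. \tag{B}$$

This covers linear second order control systems with a polytope of controls and arbitrary polyhedral state or mixed constraints.

Call $s=d-P_0x-P_1x'+Qx''$ the *slack*. A solution of (1.2) is a *Slater trajectory* on $[0,T]$ if, for each $i$, either $s_i=0$ a.e., or $\operatorname{ess\,inf}_{[\tau,T]}s_i>0$ for every $\tau\in(0,T)$. Thus equations are allowed, and so are initial data on the boundary. Let $T_*$ be the supremum of the horizons for which (1.2) is solvable, and let $T_S\le T_*$ be the supremum of those admitting a Slater trajectory. We put $\sup\emptyset=0$. In (1.4), $T_S=\frac12$ and $T_*=\infty$.

Assume (B), and let $h\to0$ and $Nh\to T$. We prove the following.

1. The forward problem converges if $T<T_S$ and is infeasible for all small $h$ if $T>T_S$ (Theorem 4.2). Thus, for $T\ne T_S$, discrete feasibility, convergence and the Slater condition are equivalent, for each individual inclusion.
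2. If (1.2) is solvable, the backward problem converges whenever $Nh\le T-h^{1/3}$. Outside a countable set of horizons this restriction on $N$ is unnecessary (Theorem 4.3).
3. If $T<T_S$, $Nh\le T$ and the costs are convex, the passage to the limit in the forward optimality conditions is valid along subsequences, with measures as multipliers (Theorem 5.1).

Euler approximations are known to converge for Lipschitz inclusions without state constraints [5]. With state constraints, they converge under inward pointing [2] or independence and coercivity hypotheses [6]. Otherwise one usually perturbs the constraints [8, 12] or enlarges the right-hand side [14]. Moment relaxations of time-varying semidefinite programs converge under a boundedness assumption alone [1], but they are not difference schemes. We know of no earlier theorem giving convergence of an unrelaxed difference scheme for the whole class (1.2), (B), or deriving a Slater condition from discrete feasibility.

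The opposite behaviour of the two Euler methods is familiar from set invariance [3] and positivity preservation [4]. Maiale [11] uses it to bracket lower Lyapunov exponents of positive switched systems. Our Poisson and Gamma averages are classical [7, Ch. VII]. We also use output-nulling subspaces [15, Ch. 7] and the correspondence between ordered rational functions and initial solutions developed for complementarity systems in [9]. The new difficulty is that the averages involve all future times, while feasibility is known only up to $T$. Truncation causes an exponentially small error, but a slack may be smaller still, or zero. We remove this error while charging each constraint only a fraction of its own slack.

Section 2 develops this correction. Section 3 uses it to pass exactly between discrete and continuous trajectories. Section 4 contains the convergence theorems and their limitations, and Section 5 treats the optimality conditions.

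## 2 Second Order Polyhedral Inclusions as Linear Systems

Put $y=(x,x',1)\in\mathbb R^\nu$, where $\nu=2n+1$, and put $u=x''$ and $E=(-P_0,-P_1,d)$. With the evident matrices $A,B$, the constraints (1.2) become

$$y'=Ay+Bu,\qquad s=Ey+Qu\ge0,\qquad y(0)=y_0:=(\alpha_0,\alpha_1,1). \tag{2.1}$$

The forward problem replaces $y'$ by $\Delta y_k$ for $0\le k<N$. The backward problem replaces it by $\nabla y_k$ for $1\le k\le N$. From now on a *solution* satisfies only the linear equation, while a *trajectory* also satisfies the initial condition and $s\ge0$. The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on the matrices.

Order the field $\mathbb R(z)$ of rational functions by their sign for small $z>0$, and let

$$G(z)=Q+zE(1-zA)^{-1}B .$$

Call $Z\subset\{1,\dots,m\}$ *cyclic* if there is a row $\lambda(z)$ over this field with $\lambda G=0$ that is positive on $Z$ and zero elsewhere. Tucker's complementarity theorem [16], valid over any ordered field, gives the following. Each $L\subset\{1,\dots,m\}$ has a largest cyclic subset $Z(L)$, possibly empty, and there is a column $v_L(z)$ with

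$$(Gv_L)_i=0\quad(i\in Z(L)),\qquad (Gv_L)_i>0\quad(i\in L\setminus Z(L)). \tag{2.2}$$

Clearing positive denominators, we take $v_L$ polynomial.

In the next two lemmas $\partial$ is either $d/dt$, in the sense of distributions, or $\Delta$. In the first case we put $h=0$. In the second we identify a sequence $f_k$ with the step function $f_{\lfloor t/h\rfloor}$. Solutions are continued to all $t\ge0$ using $u=0$.

**Lemma 2.1.** *There are matrices $K_Z$ and subspaces $W(Z)$, decreasing in $Z$, with $W(\emptyset)=\mathbb R^\nu$, such that:*

(i) *$W(Z)$ is invariant under $A+BK_Z$, and $((E+QK_Z)y)_i=0$ for $y\in W(Z)$ and $i\in Z$.*

(ii) *For each $p\perp W(Z)$ there are polynomials $\omega_i$ of degree less than $\nu$ such that every solution satisfies $\langle p,y\rangle=\sum_{i\in Z}\omega_i(\partial)s_i$.*

(iii) *If $Z$ is cyclic, there are polynomials $\mu_i$ with positive leading coefficients such that every solution satisfies $\sum_{i\in Z}\mu_i(\partial)s_i=0$.*

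**Proof.** Let $W_0=\mathbb R^\nu$ and

$$W_{j+1}=\{y:\ Ay+Bu\in W_j\ \text{ and }\ (Ey+Qu)_Z=0\ \text{ for some }u\}.$$

This decreasing sequence is constant from $j=\nu$ on. Put $W(Z)=W_\nu$. Choosing $u$ linearly in $y\in W(Z)$ gives (i).

If $p\perp W_{j+1}$, the functional $(y,u)\mapsto\langle p,y\rangle$ vanishes on the subspace defined by the displayed conditions. Hence there are $p'\perp W_j$ and $q$ with

$$\langle p,y\rangle=\langle p',Ay+Bu\rangle+\langle q,(Ey+Qu)_Z\rangle\quad\text{for all }(y,u).$$

Along a solution the first term on the right is $\partial\langle p',y\rangle$, so (ii) follows by induction.

For (iii), multiply $\lambda(1/\zeta)$ by a polynomial with positive leading coefficient, chosen so that the product $\mu(\zeta)$ and the row $b(\zeta)=\mu(\zeta)E(\zeta-A)^{-1}$ are polynomial. Then $\mu E=b(\zeta)(\zeta-A)$ and $\mu Q=-b(\zeta)B$. Therefore $\mu(\partial)s=b(\partial)(\partial y-Ay-Bu)=0$. □

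Fix an integer $M\ge\nu$ such that $M\ge\deg\mu_i+2$ for all these polynomials, and every nonzero entry of every $Gv_L$ vanishes at $z=0$ to order at most $M$.

The following Harnack-type inequality limits the growth of the total slack of a cyclic set.

**Lemma 2.2.** *There is $\delta_0>0$ with the following property. Let $Z$ be cyclic, $a>0$, $0<\delta\le\delta_0$ and $2Mh\le\delta$. If a solution has $s\ge0$ a.e. on $[a,a+6\delta]$, then*

$$\sum_{i\in Z}\int_{a+\delta}^{a+4\delta}s_i\,dt\le C\delta^{-M}\sum_{i\in Z}\int_a^{a+\delta}s_i\,dt .$$

**Proof.** The formal adjoint $\partial^*$ is $-d/dt$ in the continuous case. In the discrete case $\partial^*\phi(t)$ is the mean of $-\phi'$ over $[t-h,t]$. The functions

$$\psi_j=(\partial^*)^j(a+5\delta-t)_+^M,\qquad 0\le j<M,$$

are therefore nonnegative and nonincreasing, and they vanish for $t\ge a+6\delta$. Since $\psi_j(t)$ equals $\int_t^\infty\psi_{j+1}$, respectively $h\sum_{l\ge1}\psi_{j+1}(t+lh)$, we have $\psi_j\le6\delta\psi_{j+1}$ on $[a,\infty)$. For small $\delta_0$ the leading term of $\mu_i$ dominates, and

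$$\mu_i(\partial^*)\psi_0\ge c\,\psi_0\quad\text{on }[a,\infty),\qquad i\in Z.$$

Let $\chi$ be a rescaling of a fixed smooth cutoff, equal to $0$ for $t\le a$ and to $1$ for $t\ge a+\delta/2$. Testing Lemma 2.1(iii) against $\phi=\chi\psi_0$ gives

$$\sum_{i\in Z}\int s_i\,\mu_i(\partial^*)\phi\,dt=0.$$

The weights $\mu_i(\partial^*)\phi$ vanish outside $[a,a+6\delta]$. They are bounded by $C$, because $|\phi^{(j)}|\le C\delta^{M-j}$. For $t\ge a+\delta$ they equal $\mu_i(\partial^*)\psi_0$. Thus they are nonnegative there, and at least $c\delta^M$ on $[a+\delta,a+4\delta]$. The inequality follows. □

Now let $\mathcal I$ denote either $f\mapsto\int_0^tf$ on continuous functions over a compact interval starting at $0$, or $f\mapsto(h\sum_{j=1}^kf_j)_k$ on sequences indexed by $1,\dots,N$. Both operators preserve nonnegativity. All inequalities below are pointwise.

**Lemma 2.3.** *There is $\beta\in(0,1)$, depending only on the matrices, with the following property. Let $\rho\ge0$ be a scalar function or sequence with $\mathcal I\rho\le\beta\rho$, and let $\sigma_1,\dots,\sigma_m\in[0,\sigma]$ be numbers. Suppose that the $\mathbb R^\nu$-valued residual $R$ satisfies*

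$$|R|\le\sigma\,\mathcal I^M\rho,\qquad \operatorname{dist}(R,W(Z))\le\Big(\max_{i\in Z}\sigma_i\Big)\mathcal I^M\rho \tag{2.3}$$

*for every nonempty cyclic $Z$. Then there are $\eta,v$ such that*

$$\eta=\mathcal I(A\eta+Bv+R),\qquad|\eta|\le C\sigma\rho,\qquad (E\eta+Qv)_i\ge-C\sigma_i\rho .$$

*If $\sigma_i=0$, then $(E\eta+Qv)_i$ either vanishes identically or is at least a positive multiple of $\mathcal I^M\rho$.*

**Proof.** We shall substitute $\mathcal I$ for $z$ in the Taylor series of finitely many rational functions $f$ regular at $0$. Positivity of $\mathcal I$ gives $\mathcal I^{j+1}\rho\le\beta\mathcal I^j\rho$. So, for small $\beta$, the series converge absolutely on arguments dominated by $\rho$, and

$$|w|\le\mathcal I^j\rho\ \Longrightarrow\ |f(\mathcal I)w|\le C\,\mathcal I^j\rho. \tag{2.4}$$

If $f$ is scalar with lowest term $f_jz^j$, where $f_j>0$ and $j\le M$, then also

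$$f(\mathcal I)\rho\ge\tfrac12f_j\,\mathcal I^j\rho\ge c\,\mathcal I^M\rho. \tag{2.5}$$

Number the constraints so that $\sigma_1\le\dots\le\sigma_m$, and put $\sigma_{m+1}=\sigma$. For $0\le l\le m$ let $Z_l=Z(\{1,\dots,l\})$, and let $\Pi_l$ be the orthogonal projection onto $W(Z_l)$. Put $\Pi_{m+1}=0$. The subspaces $W(Z_l)$ decrease with $l$, so by (2.3)

$$R=\sum_{l=1}^{m+1}w_l,\qquad w_l:=(\Pi_{l-1}-\Pi_l)R\in W(Z_{l-1}),\qquad |w_l|\le\sigma_l\,\mathcal I^M\rho .$$

Fix $l$, and write $L=\{1,\dots,l-1\}$ and $K=K_{Z_{l-1}}$. We associate two pairs with $l$. The first is

$$\eta=\mathcal I\big(1-\mathcal I(A+BK)\big)^{-1}w_l,\qquad v=K\eta .$$

It solves the required equation with residual $w_l$. Its slack vanishes on $Z_{l-1}$ by Lemma 2.1(i), and is bounded by $C\sigma_l\mathcal I^M\rho$ by (2.4). The second pair is

$$v=\Lambda\sigma_l\,v_L(\mathcal I)\rho,\qquad \eta=\mathcal I(1-\mathcal IA)^{-1}Bv .$$

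It has zero residual and slack $\Lambda\sigma_l(Gv_L)(\mathcal I)\rho$.

Let $s^{(l)}$ be the slack of the sum of the two pairs. By (2.2), (2.4) and (2.5), a sufficiently large fixed $\Lambda$ gives

$$s^{(l)}_i=0\ \ (i\in Z_{l-1}),\qquad s^{(l)}_i\ge\sigma_l\mathcal I^M\rho\ \ (i\in L\setminus Z_{l-1}),$$

$$|s^{(l)}_i|\le C\sigma_l\rho\le C\sigma_i\rho\ \ (i\ge l).$$

Both pairs have $|\eta|\le C\sigma_l\rho$, and both vanish if $\sigma_l=0$. Summing over $l$ proves all the assertions. □

## 3 Exact Passage between the Discrete-approximation and Continuous Problems

**Theorem 3.1.** *Let $\bar T>0$. There are $h_0,C>0$, depending only on $P_0,P_1,Q,d$ and $\bar T$, such that the following holds for all initial data, all $h\le h_0$ and all $T\le\bar T$ with $T':=T-h^{1/3}>0$.*

(a) *For every trajectory $y$ on $[0,T]$ and every $N\le T'/h$ there is a backward trajectory $(y_k)$ with $N$ steps. Its $i$-th slack is positive at every step unless $s_i=0$ a.e. on $[0,T']$.*

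(b) *If $T=Nh$, then for every forward trajectory $(y_k)$ with $N$ steps there is a Slater trajectory $y$ on $[0,T']$.*

*These assertions do not require* (B). *Under* (B), *in both cases $|y_k-y(kh)|\le C|y_0|h^{1/3}$ for $k\le N$ with $kh\le T'$.*

**Proof.** Put

$$a=T',\qquad\delta=\tfrac16h^{1/3},\qquad\varepsilon=e^{-\delta^2/(h\bar T)},\qquad\pi_k(t)=e^{-t/h}\frac{(t/h)^k}{k!},$$

and $\pi_{-1}=0$. Then $\pi_k'=(\pi_{k-1}-\pi_k)/h$. As $h\to0$, $\varepsilon$ decays faster than any power of $h$, and $h\bar T/\delta\to0$.

For the given trajectory, continuous or discrete, let $\sigma_i=\int_a^{a+\delta}s_i\,dt$. Let $\sigma$ be the largest of these numbers and of the maximum of $|y|$ on $[0,T]$. Since $a+6\delta=T$ and $\delta\ge h$, Lemma 2.2 gives

$$\sum_{i\in Z}\int_{a+\delta}^{a+4\delta}s_i\,dt\le Ch^{-M}\max_{i\in Z}\sigma_i\qquad(Z\ne\emptyset\text{ cyclic}). \tag{3.1}$$

(a) Let $\tau=a+2\delta$ and $\gamma_k=\pi_{k-1}/h$. For $1\le k\le N$ we have

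$$\frac{\gamma_k'(t)}{\gamma_k(t)}=\frac{(k-1)h-t}{ht},\qquad\frac{\gamma_{k-1}(t)}{\gamma_k(t)}=\frac{(k-1)h}{t}.$$

Hence $\gamma_k$ decreases on $[a,\infty)$, and

$$\gamma_k(\tau)\le\varepsilon\gamma_k(t)\quad(a\le t\le a+\delta),\qquad \gamma_{k-1}(\tau)\le(1-\delta/\bar T)\gamma_k(\tau). \tag{3.2}$$

Moreover $|\gamma_k^{(j)}(t)|\le(2/h)^j\gamma_k(\tau)$ for $t\ge\tau$.

Let $\chi$ be a rescaled smooth cutoff decreasing from $1$ to $0$ on $[\tau,\tau+\delta]$. Put $Y_0=y_0$ and

$$Y_k=\int_0^T\chi\gamma_k\,y\,dt,\qquad U_k=\int_0^T\chi\gamma_k\,u\,dt,\qquad R_k=-\int_0^T\chi'\gamma_k\,y\,dt .$$

Integration by parts, with boundary term $\gamma_1(0)=1/h$ when $k=1$, gives

$$\nabla Y_k=AY_k+BU_k-R_k .$$

Clearly $|R_k|\le\sigma\gamma_k(\tau)$. Test Lemma 2.1(ii) against $\chi'\gamma_k$, letting $p$ run through an orthonormal basis of $W(Z)^\perp$. With (3.1) this gives

$$\operatorname{dist}(R_k,W(Z))\le Ch^{-2M}\gamma_k(\tau)\max_{i\in Z}\sigma_i .$$

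Set $\rho_k=C_1h^{-3M}\gamma_k(\tau)$. Since $\mathcal I^M\rho\ge h^M\rho$, condition (2.3) holds for a large fixed $C_1$. By (3.2), $\mathcal I\rho\le(h\bar T/\delta)\rho\le\beta\rho$.

Take $\eta,v$ from Lemma 2.3, with $\eta_0=0$. Then $(Y+\eta,U+v)$ is an exact backward solution starting at $y_0$. The uncorrected slack satisfies

$$(EY_k+QU_k)_i=\int_0^T\chi\gamma_ks_i\,dt\ge\varepsilon^{-1}\gamma_k(\tau)\sigma_i .$$

The correction subtracts at most $Ch^{-3M}\gamma_k(\tau)\sigma_i$. For small $h$ at least half of the uncorrected slack therefore remains. This proves (a).

(b) Let $q=\lceil(a+2\delta)/h\rceil$ and $r=q+M+1$, so that $[rh,(r+M)h]\subset[a+\delta,a+4\delta]$. On $[0,T']$ put

$$Y=\sum_{k<r}\pi_k\,y_k,\qquad U=\sum_{k<r}\pi_k\,u_k,\qquad R=h^{-1}\pi_{r-1}\,y_r .$$

Summation by parts gives $Y'=AY+BU-R$, and $Y(0)=y_0$. Lemma 2.1(ii) and (3.1) give

$$\operatorname{dist}(y_r,W(Z))\le Ch^{-2M}\max_{i\in Z}\sigma_i .$$

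For $t\le a$, the ratio $\pi_k(t)/\pi_{k-1}(t)=t/(kh)$ is at most $1$ when $kh\ge a$, and at most $1-\delta/\bar T$ when $kh\ge a+\delta$. Consequently

$$\pi_q\le\varepsilon\pi_k\quad\text{on }[0,T']\qquad\text{for }\lfloor a/h\rfloor\le k\le\lfloor(a+\delta)/h\rfloor . \tag{3.3}$$

The identity $\mathcal I\pi_k=h\sum_{j>k}\pi_j$ also gives

$$\mathcal I\pi_q\le(h\bar T/\delta)\pi_q,\qquad\mathcal I^M\pi_q\ge h^M\pi_{r-1}.$$

Thus Lemma 2.3 applies with $\rho=C_1h^{-3M-1}\pi_q$, and $(Y+\eta,U+v)$ is an exact solution starting at $y_0$, with continuous slack. By (3.3),

$$(EY+QU)_i=\sum_{k<r}\pi_ks_{k,i}\ge(\varepsilon h)^{-1}\pi_q\sigma_i .$$

So again at least half of the uncorrected slack remains.

If $s_{k,i}>0$ for some $k<r$, the corrected slack is therefore positive on $(0,T']$. Otherwise $\sigma_i=0$, and by the last assertion of Lemma 2.3 it is either identically zero or positive on $(0,T']$. Hence we have a Slater trajectory.

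It remains to estimate the distance. Assumption (B) gives $\max_i(-Qu)_i\ge c|u|$, whence

$$Ey+Qu\ge0\ \Longrightarrow\ |u|\le C|y|. \tag{3.4}$$

By Gronwall's inequality, the given trajectory, its Lipschitz constant and $\sigma$ are bounded by $C|y_0|$. In both cases $|\eta|\le C|y_0|h^{-3M-1}\varepsilon$.

The density $\gamma_k$ has mean $kh$. The distribution assigning mass $\pi_k(t)$ to $kh$ has mean $t$. Both have variance at most $h\bar T$, and they are truncated at distance at least $\delta$ from the mean. By the Cauchy-Schwarz and Chebyshev inequalities, the averaging error is at most

$$C|y_0|(\sqrt h+h/\delta^2)\le C|y_0|h^{1/3}.\qquad\square$$

For the given initial data, let $H$ be the set of indices $i$ such that $s_i=0$ a.e. along every trajectory on every interval $[0,T]$. These are the hidden equations of the problem.

**Corollary 3.2.** *Under* (B), *the following are equivalent: $T_*>0$; $T_S>0$; a single backward step is feasible for all small $h$.*

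*In that case there is a solution $y^0$ starting at $y_0$, whose components are exponential polynomials, such that $s^0_i\equiv0$ for $i\in H$ and $s_i^0(t)>0$ for $i\notin H$ and small $t>0$.*

**Proof.** A backward step of length $z$ is a solution of

$$y=y_0+z(Ay+Bu),\qquad Ey+Qu\ge0 . \tag{3.5}$$

If $T_*>0$, it exists for small $z$ by Theorem 3.1(a).

Suppose (3.5) is solvable for all small $z>0$. Fourier-Motzkin elimination performs the same steps over $\mathbb R(z)$ as at each sufficiently small $z>0$. Hence there is a rational solution. By (3.4) it is bounded near $0$, so it has expansions $\sum a_jz^j$ and $\sum b_jz^j$, with $a_0=y_0$ and $a_{j+1}=Aa_j+Bb_j$. The exponential polynomials

$$y^0(t)=\sum a_jt^j/j!,\qquad u^0(t)=\sum b_jt^j/j!$$

solve the differential equation. Each of their slacks is zero or has a positive first nonzero Taylor coefficient. Thus $T_*\ge T_S>0$.

For $i\notin H$, Theorem 3.1(a) shows that (3.5) is solvable for small $z$ with its $i$-th inequality strict. The same elimination argument applies to this system. Averaging the resulting solutions gives positivity for all $i\notin H$. The slacks in $H$ vanish near $0$ by the definition of $H$, and hence everywhere by analyticity. □

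## 4 Convergence of the Second Order Discrete-approximation Problems

From now on we assume (B), fix $T>0$, and let $N=N(h)$ satisfy $Nh\to T$. Let $S(T)\subset C([0,T];\mathbb R^\nu)$ be the set of trajectories. We identify a discrete trajectory with the piecewise linear interpolant of $(y_k)$ on $[0,T]$, continued as a constant after $Nh$ if necessary.

A scheme *converges* if its sets of trajectories are nonempty for small $h$ and tend to $S(T)$ in the Hausdorff metric. Its optimal values then tend to that of $(P_C)$, and every cluster point of discrete minimizers is optimal. Indeed, the costs (1.3) converge to $J$ along uniformly convergent sequences.

**Lemma 4.1.** *The set $S(T)$ is compact. Every sequence of forward or backward trajectories with $h\to0$ has a subsequence converging uniformly to an element of $S(T)$. Hence, if $S(T)\ne\emptyset$, a scheme converges as soon as each element of a dense subset of $S(T)$ is a limit of its trajectories as $h\to0$.*

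**Proof.** By (3.4) and Gronwall's inequality, states and controls are uniformly bounded. Along a subsequence the states converge uniformly and the controls converge weakly\* in $L^\infty$. The linear relations (2.1) pass to the limit. The last assertion follows by taking finite nets in $S(T)$. □

**Theorem 4.2.** *Assume* (B).

(i) *If $T<T_S$, the forward scheme converges.*

(ii) *If $T>T_S$, the forward problem is infeasible for all sufficiently small $h$.*

**Proof.** If forward trajectories exist along a sequence $h\to0$, Theorem 3.1(b) gives $T_S\ge Nh-h^{1/3}\to T$. This proves (ii).

For (i), let $y^1$ be a Slater trajectory on $[0,T]$, and take $y^0$ from Corollary 3.2. Choose $b>0$ and $0<a<T/3$ so that $e^{bt}s^0_i(t)$ is positive and strictly increasing on $(0,3a]$ for all $i\notin H$. In convolutions, functions are extended by zero to $t<0$. Convolving a solution that starts at zero with a kernel supported in $[0,\infty)$ gives another such solution.

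*Step 1: making the constraints outside $H$ strict after time $2a$.* Put

$$y^2=y^1+\epsilon\,(e^{\Lambda t}\mathbf 1_{t\ge a})*(y^0-y^1).$$

If $i\notin H$ and $s^1_i=0$, its $i$-th slack is zero on $[0,a]$, and afterwards equals

$$\epsilon e^{\Lambda t}\int_0^{t-a}e^{-\Lambda\tau}s_i^0(\tau)\,d\tau .$$

This is positive on $(a,T]$ once $e^{-\Lambda a}\int_0^as_i^0>e^{-3\Lambda a}\int_0^T|s_i^0|$. Fix such a $\Lambda$.

The other slacks outside $H$ are unchanged on $[0,a]$, and stay bounded away from zero on $[a,T]$ if $\epsilon>0$ is small. Thus $y^2\in S(T)$, and all its slacks outside $H$ have a positive essential lower bound on $[2a,T]$. The same holds for $\bar y=(1-\theta)y+\theta y^2$, for any $y\in S(T)$ and $0<\theta<1$.

*Step 2: smoothing.* Let $0<\delta<a/2$. Take a smooth $\kappa\ge0$ supported in $[\delta,2\delta]$ with $\int e^{b\tau}\kappa(\tau)\,d\tau=1$. On $[0,T+\delta]$ define

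$$\hat y=y^0+\kappa*(\bar y-y^0),\qquad\text{so that}\qquad\hat s=(s^0-\kappa*s^0)+\kappa*\bar s . \tag{4.1}$$

This is a smooth solution. It equals $y^0$ on $[0,\delta]$, and its slacks in $H$ vanish.

Let $i\notin H$. For $0<t\le3a$ and $\tau>0$ we have $s_i^0(t-\tau)<e^{b\tau}s_i^0(t)$, so $\hat s_i(t)>0$. On $[3a,T+\delta]$ the bracket in $\hat s$ is $O(\delta)$, while $\kappa*\bar s_i$ has a positive lower bound independent of $\delta$. Hence $\hat s_i>0$ on $(0,T+\delta]$ for small $\delta$.

Letting $\delta\to0$ and then $\theta\to0$, we have $\hat y\to y$ uniformly. By Lemma 4.1 it suffices to approximate each $\hat y$.

*Step 3: discretization.* We treat the two summands of $\hat y$ separately. Define

$$y^0_k=\sum_j\binom kjh^j\,(y^0)^{(j)}(0),$$

and define $u^0_k$ in the same way. Pascal's rule shows that this is a forward solution. The $j$-th derivatives at $0$ of $y^0,u^0,s^0$ are bounded by $D^{j+1}$ for some $D$. Therefore the states and controls converge uniformly to $y^0,u^0$.

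If $s^0_i$ vanishes at $0$ to exact order $l\ge0$, then $\binom k{l+j}\le\binom kl k^j/j!$ gives

$$s^0_{k,i}\ge\binom klh^l\Big((s_i^0)^{(l)}(0)-D^{l+1}(e^{Dkh}-1)\Big).$$

So $s_k^0\ge0$ for $kh\le\tau_0$, with $\tau_0>0$ independent of $h$. The components in $H$ vanish for all $k$.

Next let $(e,v)$ be any smooth solution that vanishes on an initial interval and has zero slacks in $H$. By Lemma 2.1(ii), $e(t)\in W(H)$. Hence $w=v-K_He$ satisfies $Bw\in W(H)$ and $(Qw)_H=0$. Put

$$e_0=0,\qquad v_k=K_He_k+w(kh),\qquad\Delta e_k=Ae_k+Bv_k . \tag{4.2}$$

By Lemma 2.1(i), $e_k\in W(H)$ and the slacks in $H$ vanish exactly. The pair $(e_k,v_k)$ vanishes on the same initial interval. It converges uniformly to $(e,v)$, because (4.2) is Euler's method for a linear equation with continuous forcing.

Apply this to $e=\hat y-y^0$, and add the two discrete solutions. The slacks in $H$ are zero. The others are nonnegative for $kh\le\min(\tau_0,\delta)$. At later grid points they are positive for small $h$, by uniform convergence to $\hat s$. We have obtained forward trajectories converging to $\hat y$. □

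**Theorem 4.3.** *Assume* (B) *and $S(T)\ne\emptyset$. The backward scheme converges if $Nh\le T-h^{1/3}$. Outside a countable set of horizons, depending only on $F$ and the initial data, it converges for every choice of $N$ with $Nh\to T$.*

**Proof.** The first assertion follows from Theorem 3.1(a) and Lemma 4.1. For the second, the same results show that it suffices to prove density in $S(T)$ of the trajectories that extend beyond $T$.

For $t<T_*$ let $X(t)=\{y(t):y\in S(t)\}$. This set is nonempty, compact and convex. Denote its support function in the direction $p$ by $f_p(t)$. On a bounded range of horizons all trajectories have a common Lipschitz constant $C$. Restricting trajectories shows that $f_p(t)-C|p|t$ is nonincreasing.

Exclude $T_*$ and the discontinuities of $f_p$ for all rational $p$. This is a countable set.

For a remaining feasible $T$, let $X_+\subset X(T)$ consist of the values at $T$ of trajectories defined on longer intervals. This set is convex, and

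$$\sup_{X_+}\langle p,\cdot\rangle\ge f_p(t)-C|p|(t-T)$$

for $t>T$ close to $T$. Letting $t\downarrow T$ shows that $X_+$ is dense in $X(T)$. It therefore contains the relative interior of $X(T)$.

Choose $y^1\in S(T)$ ending in this relative interior. For $y\in S(T)$ and $0<\theta<1$, the trajectory $(1-\theta)y+\theta y^1$ ends in $X_+$, so it extends by concatenation. Letting $\theta\to0$ proves the density. □

**Remark 4.4.** Exceptional horizons do occur. For $x''=1$, $x\le\frac12$ and zero initial data, we have $T_S=T_*=1$. With $Nh=1$ the forward problem is feasible, whereas backward differences force $x_N=(1+h)/2>\frac12$. In (1.4), on the other hand, the forward problem with $Nh=T_S$ is infeasible for $h<\frac14$.

Polyhedrality is needed in Theorem 4.2(i). With $x''=1$ and zero initial data, the convex constraint $3x\ge(x')^2$ is strict for all $t>0$. Forward differences violate it at $k=1$.

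We finish this section by showing that Theorem 4.3 has no Runge-Kutta analogue of higher order. This resembles the order barrier of Bolley and Crouzeix [4]. Here, however, one fixed problem fails for arbitrarily small steps.

**Proposition 4.5.** *Let a Runge-Kutta method satisfy $\sum b_i=1$ and $\sum b_ia_{ij}\le\frac12$, as every method of order at least two does. There is a problem* (1.2) *satisfying* (B), *with $T_*=\infty$, whose numerical solution at $t=1$ violates a state constraint for $h=1/N$ and all large $N$.*

**Proof.** The stability function $r$ is rational, so

$$r(z)e^{-z}=1+\gamma z^j+O(z^{j+1})$$

with $\gamma\ne0$ and $j\ge2$. If $j=2$, the hypothesis gives $\gamma<0$, and we put $f(t)=(t-1)^2$. If $j\ge3$, we put $f(t)=(t-1)^2(1-\gamma(t-1)^{j-2})^2$. In both cases $f\ge0$, $f(1)=0$ and $\gamma f^{(j)}(1)<0$.

The finite vector $x=(f,f'',f^{(4)},\dots)$ solves a nilpotent linear second order system. Add the constraint that its first component be nonnegative. With $\mathrm D=d/dt$, the method applied to the system for $(x,x')$ gives for this component

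$$\big(r(h\mathrm D)^Nf\big)(0)=\Big(\big(r(h\mathrm D)e^{-h\mathrm D}\big)^Nf\Big)(1)=\gamma h^{j-1}f^{(j)}(1)+O(h^j),$$

which is negative for small $h$. □

## 5 Euler-Lagrange Conditions for Polyhedral Differential Inclusions

Suppose now that $g(\cdot,t)$ and $\varphi_0$ are convex. In this section $\partial$ denotes the subdifferential. Write $\mathcal Le=Qe''-P_1e'-P_0e$, and let $\mathcal L_h$ be its forward difference version.

The constraints of $(P^f_{DA})$ are affine, so each minimizer $(x_k)$ satisfies the Kuhn-Tucker conditions [13, §28]. That is, there are vectors $\lambda_k\ge0$ with $\langle\lambda_k,s_k\rangle=0$, subgradients $\xi_k\in\partial g(x_k,kh)$ for $k<N$, and $\xi_N\in\partial\varphi_0(x_N)$, such that

$$h\sum_{k<N}\langle\xi_k,e_k\rangle+\langle\xi_N,e_N\rangle=h\sum_{k<N}\langle\lambda_k,\mathcal L_he_k\rangle\qquad\text{whenever }e_0=e_1=0 . \tag{5.1}$$

These are the discrete Euler-Lagrange conditions considered in [10], written in weak form.

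**Theorem 5.1.** *Assume* (B), *convex costs, $Nh\le T$ and $T<T_S$. The last condition holds, in particular, if the forward problems on some longer horizon are feasible along a sequence $h\to0$.*

*Every sequence $h\to0$ has a subsequence along which the measures $h\sum_k\lambda_{k,i}\delta_{kh}$, $i\notin H$, converge vaguely on $(0,T]$ to nonnegative Radon measures $\lambda_i$, the step functions $\xi_k$ converge weakly\* to a function $\xi$, and $\xi_N\to\xi_T$. Every optimal trajectory $\tilde x$, with slack $\tilde s$, satisfies:*

(a) *$\xi(t)\in\partial g(\tilde x(t),t)$ a.e., and $\xi_T\in\partial\varphi_0(\tilde x(T))$.*

(b) *For every smooth $e$ that vanishes near $0$ and has $(\mathcal Le)_H=0$,*

$$\int_0^T\langle\xi,e\rangle\,dt+\langle\xi_T,e(T)\rangle=\sum_{i\notin H}\int_{(0,T]}(\mathcal Le)_i\,d\lambda_i .$$

(c) *The density of the absolutely continuous part of $\lambda_i$ vanishes a.e. where $\tilde s_i>0$. Moreover, $\lambda_i$ vanishes on every relatively open subset of $(0,T]$ on which $\tilde s_i$ has a positive essential lower bound.*

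**Proof.** By Theorem 4.2 we may assume that the discrete minimizers converge to an optimal arc $\bar x$. The subgradients are bounded, so we may also assume that they converge as stated. Passing to the limit in the subgradient inequalities gives (a) with $\bar x$ in place of $\tilde x$.

Let $\hat x$ be the arc of a trajectory (4.1), and let $\hat x_k$ be its discretization from Step 3 of the proof of Theorem 4.2. Insert $e_k=\hat x_k-x_k$ in (5.1). The left side is bounded, and the right side equals $h\sum\langle\lambda_k,\hat s_k\rangle$. The slacks $\hat s_k$ are nonnegative and converge uniformly to $\hat s$, whose components outside $H$ are positive on $(0,T]$. Hence the measures in question are bounded on each $[\tau,T]$ with $\tau>0$. A diagonal argument gives their vague limits.

For every such $\hat x$ the same identity yields

$$0\le\sum_{i\notin H}\int\hat s_i\,d\lambda_i\le\int_0^T\langle\xi,\hat x-\bar x\rangle\,dt+\langle\xi_T,\hat x(T)-\bar x(T)\rangle\le J(\hat x)-J(\bar x). \tag{5.2}$$

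Inserting the discrete variations (4.2) in (5.1) and passing to the limit gives (b).

Finally, let $\hat x\to\tilde x$ as in Step 2 of that proof. The right side of (5.2) tends to zero. Thus equality holds a.e. in the subgradient inequalities between $\bar x$ and $\tilde x$, and also in the terminal one. This proves (a).

By (4.1), $\hat s\to\tilde s$ in $L^1$. Fatou's lemma along a subsequence gives the first part of (c). If $\tilde s_i\ge c>0$ a.e. on a relatively open set, then (4.1) gives $\hat s_i\ge c/2$ eventually on each compact subset of it. Now (5.2) gives the second part. □

**Remark 5.2.** Suppose $H=\emptyset$ and $\lambda$ has a smooth density. Put $x^*=Q^*\lambda$. Integration by parts turns (a) and (b) into

$$(x^*)''\in P_0^*\lambda-P_1^*\lambda'+\partial g(\tilde x,t),\qquad-(x^*)'(T)-P_1^*\lambda(T)\in\partial\varphi_0(\tilde x(T)),\qquad x^*(T)=0 .$$

These are the inclusions obtained formally in [10]. Theorem 5.1 establishes their necessity in weak form. It does not assert smoothness of the multipliers, finiteness of their mass near $t=0$, or sufficiency.
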